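# Lower bounds for formulating and separating generalized coefficient strengthening cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Chen, Yang and Dai separate the generalized coefficient strengthening (GCS) inequalities of a row with $n$ variables, $p$ of them integer, in $\mathcal O(np)$ operations. If the integer variables are binary, lift-and-project also describes the closure of these inequalities by $\mathcal O(np)$ linear constraints. We study how far these bounds can be improved when all variables have finite bounds. The formulation bound is optimal: for explicit rows with $\mathcal O(n\log n)$-bit coefficients, every linear extended formulation of the closure has $\Omega(np)$ inequalities. In particular, the lift-and-project closure of one 0–1 knapsack row can have quadratic extension complexity. The separation bound can be lowered to $\mathcal O(n\log p)$ for $p\ge 2$, which we prove optimal for algebraic computation trees. Finally, the nonlinear separation model whose complexity those authors left open is shown to be NP-hard.

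**Keywords** Mixed integer programming · Coefficient strengthening · Extended formulation · Separation algorithm · Lower bound

## 1 Introduction

Consider the single-row mixed integer set

$$
M_I=\{x\in M:\ x_j\in\mathbb Z,\ j\in I\},\qquad M=\{x\in\mathbb R^n:\ a^Tx\le b,\ l\le x\le u\}, \tag{1}
$$

where the data are rational, the bounds are finite, $|I|=p\ge1$, and $l_j,u_j\in\mathbb Z$ for $j\in I$.

Starting from the presolving rule of coefficient strengthening [2,3], Chen, Chen, Yang and Dai [1] derived the generalized coefficient strengthening (GCS) inequalities for $M_I$. This exponentially large family contains the residual capacity inequalities [4]. By adapting the procedure of Atamtürk and Rajan [5], they separated it in $\mathcal O(np)$ operations.

An alternative to separation is to impose all the inequalities at once by means of auxiliary variables. Call the set of points of $M$ satisfying every GCS inequality the *GCS closure*. When the integer variables are binary, disjunctive programming [6,7] describes this set with $\mathcal O(np)$ inequalities.

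Both approaches pay $\mathcal O(n)$ for each integer variable. All the cuts come from the same row, so one may hope to share this cost. We show that separation can share it, whereas linear formulations in general cannot.

1. **Formulations.** For all $n\ge8$ and $1\le p\le n$, there is a row with $p$ binary variables and $\mathcal O(n\log n)$-bit coefficients whose GCS closure needs at least $np/135-1$ inequalities in every linear extended formulation. If $p\le n/2$, the same holds for every polyhedron between $M_I$ and the closure (Proposition 5).
2. **Separation.** For $p\ge2$, a most violated GCS inequality can be found in $\mathcal O(n\log p)$ operations. Algebraic computation trees need $\Omega(n\log p)$ operations just to decide whether one exists, even for a fixed row with small coefficients. If only variables at distance at least $\phi$ from an integer are considered, where $0<\phi\le1/8$, both bounds hold with $\min\{p,1/\phi\}$ in place of $p$ (Propositions 7 and 8).
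3. **The separation model.** It is left open in [1, Sect. 4.2] whether the mixed integer nonlinear programming (MINLP) model for separation can be solved efficiently without assuming that a violated inequality exists. A short reduction shows that this is NP-hard (Proposition 9).

The first item is our main result. We know of no earlier superlinear lower bound for the GCS closure, or equivalently for the lift-and-project closure of a single row. The exponential bound of Pokutta and Van Vyve [8] concerns the full knapsack hull and does not transfer to a polynomial-size relaxation. Conforti, Di Summa and Faenza [9] proved that Balas' formulation is optimal with respect to the number of auxiliary variables, for unions of two general polytopes. Bhardwaj and Narayanan [10] obtained tight formulation sizes, in terms of the encoding length, for certain split closures with a fixed number of integer variables.

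Our proof uses the factorization method of Yannakakis [11] on a matrix whose entries have very different magnitudes. The use of such magnitudes to bound nonnegative rank appears in the tropical method of Shitov [12]. Here they force each term of a factorization to be large only on a forest. Our separation algorithm essentially consists of sorting, and sorting networks sometimes give formulations of size $\mathcal O(n\log n)$, as for the permutahedron [13]. The first item rules this out for GCS cuts.

Section 2 reviews the GCS inequalities and identifies their closure. Section 3 proves the lower bound for formulations. Section 4 treats separation, and Sect. 5 lists the remaining questions.

We write $N=\{1,\dots,n\}$, $[h]=\{1,\dots,h\}$, $t^+=\max\{t,0\}$ and $w(S)=\sum_{i\in S}w_i$. The *extension complexity* $\operatorname{xc}(Q)$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. Equations are not counted. The GCS inequalities are invariant under shifting and complementing variables [1, Propositions 5 and 6], so we assume throughout that $a_i>0$ and $l_i=0<u_i$ for all $i\in N$.

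## 2 GCS inequalities and their closure

A GCS inequality is specified by a variable $j\in I$, a set $S\subseteq N\setminus\{j\}$ of active variables and an integer $k\in\{0,\dots,u_j-1\}$, subject to

$$
0<\lambda<a_j,\qquad\text{where }\ \lambda=\sum_{i\in S}a_iu_i+a_j(k+1)-b. \tag{2}
$$

The inequality is

$$
\sum_{i\in S}a_i(u_i-x_i)\ \ge\ \lambda\,(x_j-k). \tag{3}
$$

This is the inequality of [1, Proposition 2] after the inactive terms are dropped, with $r=u_j-k-1$ and $a'_j=\lambda$. Its *slack* is the left side minus the right side, and its *violation* is the negative of the slack. We denote the GCS closure by $C$.

Let $x\in M$ and $s=b-a^Tx$. For $j\in I$ with fractional part $f=f_j=x_j-\lfloor x_j\rfloor>0$, define

$$
V_j(x)=\sum_{i\ne j}a_i\bigl(x_i-(1-f)u_i\bigr)^+-f\,\bigl(b-a_j\lceil x_j\rceil\bigr). \tag{4}
$$

Since $x_i-(1-f)u_i=fx_i-(1-f)(u_i-x_i)$, we also have

$$
V_j(x)=f\bigl(a_j(1-f)-s\bigr)-\sum_{i\ne j}a_i\min\{fx_i,\ (1-f)(u_i-x_i)\}. \tag{5}
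$$

The following criterion restates [1, Propositions 9–11], which build on [5]. We include a short proof.

**Proposition 1** *Let $x\in M$ and $j\in I$. Some GCS inequality on $x_j$ is violated if and only if $x_j\notin\mathbb Z$ and $V_j(x)>0$. In that case the largest violation is $V_j(x)$, attained by $k=\lfloor x_j\rfloor$ and $S=T_j:=\{i\ne j: x_i>(1-f_j)u_i\}$.*

*Proof* For any $S$ and $k$, with $\lambda$ defined as in (2), the condition $x\in M$ gives

$$
\sum_{i\in S}a_i(u_i-x_i)\ \ge\ \max\{0,\ \lambda+a_j(x_j-k-1)\}. \tag{6}
$$

If $0<\lambda<a_j$, this implies (3) whenever $x_j\le k$ or $x_j\ge k+1$. A violation therefore requires $x_j\notin\mathbb Z$ and $k=\lfloor x_j\rfloor$. For this $k$, the violation equals

$$
\sum_{i\in S}a_i\bigl(x_i-(1-f)u_i\bigr)-f\bigl(b-a_j\lceil x_j\rceil\bigr).
$$

Its maximum over all subsets $S$ is $V_j(x)$, attained at $T_j$. By (6), the value of $\lambda$ belonging to $T_j$ satisfies $V_j(x)\le\min\{f\lambda,(1-f)(a_j-\lambda)\}$. Hence $T_j$ satisfies (2) whenever $V_j(x)>0$. □

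The next proposition says that $C$ is the lift-and-project closure of $M$ [7,14]. It is essentially the convex hull theorem of [4] in the present notation.

**Proposition 2** *We have $C=\bigcap_{j\in I}\operatorname{conv}\{x\in M:x_j\in\mathbb Z\}$. Consequently, $\operatorname{xc}(C)\le 2n\sum_{j\in I}(u_j+1)$, which is $4np$ if the integer variables are binary.*

*Proof* The inclusion $\supseteq$ follows from Proposition 1. Conversely, let $x\in C$ and $j\in I$ with $f=f_j>0$. Put $\delta_i=\min\{x_i/(1-f),(u_i-x_i)/f\}$ for $i\ne j$. As $V_j(x)\le0$, formula (5) gives

$$
\sum_{i\ne j}a_i\delta_i\ge a_j-\frac{s}{1-f}.
$$

We can therefore choose $d_i\in[0,\delta_i]$ with $\sum_{i\neq j}a_id_i=(a_j-s/(1-f))^+$. Set $d_j=-1$, so that $-s/(1-f)\le a^Td\le0$. Both $x+fd$ and $x-(1-f)d$ lie in $M$ and have an integer $j$th coordinate, and $x$ lies between them.

For each $j$, the convex hull is that of $u_j+1$ slices, each described by $2n-1$ inequalities. Balas' formulation [6] uses $2n$ inequalities per slice. □

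## 3 A lower bound for linear formulations

In this section we show that the bound $4np$ is optimal up to a constant factor. We construct a row, compute part of a slack matrix, and bound the number of terms in any nonnegative factorization of that matrix.

### 3.1 The row and its slack matrix

For positive integers $h$ and $q$, let

$$
R=(hq)^2,\qquad w_i=R^{\,i-1}\ \ (i\in[h]),\qquad W=w([h]).
$$

Consider the following row in $h+4q$ variables, all with bounds $0$ and $1$:

$$
\sum_{i=1}^h w_iv_i+2W\sum_{t=1}^q(z_{t1}+z_{t2}+z_{t3})+6W\sum_{j=1}^q(q+1-j)\,y_j\ \le\ (6q+3)W. \tag{7}
$$

The variables $y_j$ are binary. Each of the others may be either binary or continuous.

For $j\in[q]$ and $S\subseteq[h]$, take $y_j$ as the GCS variable, with $k=0$. Let the active variables be $v_i$ for $i\in S$ and $z_{tc}$ for $t\le j$, $c\in[3]$. Then

$$
\lambda=w(S)+6Wj+6W(q+1-j)-(6q+3)W=3W+w(S).
$$

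The coefficient of $y_j$ is at least $6W$, so (2) holds. We obtain the GCS inequality

$$
\sum_{i\in S}w_i(1-v_i)+2W\sum_{t\le j}\sum_{c=1}^3(1-z_{tc})\ \ge\ \bigl(3W+w(S)\bigr)\,y_j. \tag{8}
$$

For $m\in[q]$ and $T\subseteq[h]$, define a point $x^{m,T}$ as follows. The vector $v$ is the incidence vector of $T$, the vector $y$ is the $m$th unit vector, and for $c\in[3]$,

$$
z_{tc}=\begin{cases}1,&t<m,\\[2pt] \dfrac12-\dfrac{w(T)}{6W},&t=m,\\[6pt] 0,&t>m.\end{cases}
$$

Let $\sigma(j,S;m,T)$ be the slack of (8) at $x^{m,T}$. We regard $\sigma$ as a matrix with rows $(j,S)$ and columns $(m,T)$.

**Proposition 3** *Every point $x^{m,T}$ lies in $C$. It lies in $M_I$ if the variables $z_{tc}$ are continuous. Moreover,*

$$
\sigma(j,S;m,T)=\begin{cases}w(T\setminus S),&m=j,\\ w(S\setminus T),&m>j.\end{cases} \tag{9}
$$

*Proof* The left side of (7) at $x^{m,T}$ is

$$
w(T)+6W(m-1)+\bigl(3W-w(T)\bigr)+6W(q+1-m)=(6q+3)W.
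$$

Thus $x^{m,T}\in M$. Its only fractional coordinates are $z_{m1},z_{m2},z_{m3}$, which have a common value $f\in[1/3,1/2]$. If they are continuous, the point lies in $M_I$.

If one of them is binary, apply (5) to it and retain only the terms of the other two. This gives

$$
V\le 2Wf(1-f)-4Wf^2=2Wf(1-3f)\le0.
$$

Hence $x^{m,T}\in C$ in every case, by Proposition 1.

If $m>j$, the second sum and the right side of (8) both vanish, and the slack is $w(S\setminus T)$. If $m=j$, the slack is

$$
w(S\setminus T)+\bigl(3W+w(T)\bigr)-\bigl(3W+w(S)\bigr)=w(T\setminus S).\qquad\square
$$

*Example 1* For $h=q=2$, the row is

$$
v_1+16v_2+34\sum_{t,c}z_{tc}+204y_1+102y_2\le255.
$$

The choice $j=1$, $S=\{1\}$ gives the cut $(1-v_1)+34\sum_c(1-z_{1c})\ge52y_1$. With $T=\{1,2\}$, its slack is $16$ at $x^{1,T}$ and $0$ at $x^{2,T}$.

### 3.2 Factorizations of the slack matrix

The two cases of (9) play different roles. The zeros in the second case prevent a term from serving the same set for two values of $j$. The rapid growth of the weights in the first case limits what a term can do for a single value of $j$.

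**Proposition 4** *If $\sigma=\sum_{\ell=1}^r\alpha_\ell\beta_\ell^T$ with nonnegative vectors $\alpha_\ell$ and $\beta_\ell$, then $r\ge hq/4$.*

*Proof* Suppose that $r<hq/4$. Form a bipartite graph on the rows and columns of $\sigma$. For each $j\in[q]$, $S\subseteq[h]$ and $i\in[h]\setminus S$, join the row $(j,S)$ to the column $(j,S\cup\{i\})$ by an edge with label $i$. There are $qh2^{h-1}$ edges, and edges sharing a vertex have different labels.

By (9), the entry of $\sigma$ at an edge with label $i$ is $w_i$. Assign the edge to one term that contributes at least $w_i/r$ to this entry.

Fix a term $\alpha\beta^T$, and let $H$ be the graph formed by its edges and their endpoints. We have $\alpha\beta^T\le\sigma$ entrywise. On an edge of $H$ with label $i$,

$$
w_i/r\ \le\ \alpha(j,S)\,\beta(j,S\cup\{i\})\ \le\ w_i. \tag{10}
$$

In particular, $\alpha$ and $\beta$ are positive on the vertices of $H$. We establish two properties of this graph.

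(i) *$H$ has at most $2^{h+1}$ vertices.* Let $j<m$. By (9), $H$ cannot contain both a row $(j,S)$ and a column $(m,T)$ with $S\subseteq T$, because the term would then be positive at a zero of $\sigma$.

If $H$ contained the two rows $(j,S)$ and $(m,S)$, then the first row and any neighbor of the second would form such a pair. If it contained the two columns $(j,T)$ and $(m,T)$, then any neighbor of the first column and the second column would form such a pair. So each subset of $[h]$ occurs in at most one row and at most one column of $H$.

(ii) *$H$ is a forest.* Suppose that $H$ has a cycle. All its vertices have the same first index $j$, which we omit. Choose an edge of the cycle with the smallest label $i$, joining a row $S$ to the column $T=S\cup\{i\}$.

The other cycle edge at $S$ leads to a column $T'=S\cup\{i'\}$. The other cycle edge at $T$ leads to a row $S'=T\setminus\{i''\}$. The labels $i'$ and $i''$ differ from $i$, and hence exceed it. Also $i'\notin T$ and $i''\in S$, so $T'\setminus S'=\{i',i''\}$. From (9) and (10),

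$$
w_{i'}+w_{i''}\ \ge\ \alpha(S')\beta(T')
=\frac{\bigl[\alpha(S')\beta(T)\bigr]\bigl[\alpha(S)\beta(T')\bigr]}{\alpha(S)\beta(T)}
\ \ge\ \frac{w_{i'}w_{i''}}{r^2w_i}.
$$

It follows that

$$
1\le r^2\Bigl(\frac{w_i}{w_{i'}}+\frac{w_i}{w_{i''}}\Bigr)\le\frac{2r^2}{R}<\frac18,
$$

which is impossible.

By (i) and (ii), each term receives at most $2^{h+1}$ edges. Therefore $qh2^{h-1}\le r2^{h+1}$, contrary to $r<hq/4$. □

### 3.3 Size of formulations

We now choose $h$ and $q$ in terms of $n$ and $p$.

**Proposition 5** *Let $n\ge8$ and $1\le p\le n$. There is an explicit set $M_I$ with $n$ variables in $[0,1]$, exactly $p$ of them binary, and positive integer coefficients of $\mathcal O(n\log n)$ bits, such that*

$$
\operatorname{xc}(C)\ \ge\ \frac14\Bigl\lfloor\frac n2\Bigr\rfloor\min\Bigl\{p,\Bigl\lfloor\frac n8\Bigr\rfloor\Bigr\}-1\ \ge\ \frac{np}{135}-1.
$$

*If $p\le n/2$, the same bound holds for $\operatorname{xc}(Q)$ for every polyhedron $Q$ with $M_I\subseteq Q\subseteq C$.*

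*Proof* Take (7) with $h=\lfloor n/2\rfloor$ and $q=\min\{p,\lfloor n/8\rfloor\}$. Add $n-h-4q$ variables with coefficient $1$. These are inactive in (8) and zero in every $x^{m,T}$, so Proposition 3 is unaffected.

Declare the $y_j$ and $p-q$ further variables binary. If $p\le n/2$, choose them so that all $z_{tc}$ remain continuous. This is possible because $3q\le3n/8$.

Let $Q=C$, or, when $p\le n/2$, let $Q$ be any polyhedron between $M_I$ and $C$. By Proposition 3, $Q$ contains all the points $x^{m,T}$. It also satisfies all the inequalities (8).

We apply the argument of [11]. Take a formulation of $Q$ with $\rho$ inequalities, and fix a lift of each point $x^{m,T}$. By Farkas' lemma, on the feasible set of the formulation the slack of each inequality (8) is a nonnegative combination of the $\rho$ slacks and the constant $1$. Evaluating at the lifts writes $\sigma$ as a sum of $\rho+1$ terms $\alpha\beta^T$ with $\alpha,\beta\ge0$. Proposition 4 gives $\rho+1\ge hq/4$.

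Finally, $n\ge8$ implies $h\ge4n/9$ and $q\ge p/15$. □

*Remark 1* With $p=n$, Propositions 2 and 5 show that the worst-case extension complexity of the lift-and-project closure of a 0–1 knapsack row is $\Theta(n^2)$.

*Remark 2* For $p\le n/2$, adding stronger valid inequalities cannot avoid the bound. For example, the first-level Sherali–Adams relaxation [15] of a mixed 0–1 row lies between $M_I$ and $C$ and has $\mathcal O(np)$ inequalities. In the worst case, no polyhedral relaxation at least as tight has a formulation of smaller order.

## 4 Complexity of separating GCS inequalities

We now turn to the separation of a given point $x^*\in M$. We count arithmetic operations and comparisons, and assume that the values $\lfloor x_j^*\rfloor$ are supplied with the point. For a binary variable, this value can be found with one comparison.

One may wish to ignore variables that are almost integral. For $0\le\phi\le1/2$, we therefore define

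$$
I_\phi=\{j\in I:\ x_j^*\notin\mathbb Z,\ \phi\le f_j\le1-\phi\},\qquad \kappa=\min\{p,1/\phi\},
$$

where $1/0=\infty$. Exact separation, as in [1], is the case $\phi=0$, $\kappa=p$.

### 4.1 Separation algorithm

When $\phi>0$, only a few variables of $I_\phi$ can yield a violated cut, and they can be located from their coefficients alone.

**Proposition 6** *Let $\phi>0$ and $j\in I_\phi$. If $V_j(x^*)>0$, then fewer than $1/\phi$ indices $i\in I_\phi$, including $j$ itself, satisfy $a_i\ge a_j$.*

*Proof* Put $f=f_j$. Every $i\in I_\phi$ has $x_i^*\ge\phi$ and $u_i-x_i^*\ge\phi$. Hence

$$
\min\{fx_i^*,(1-f)(u_i-x_i^*)\}\ \ge\ \phi\min\{f,1-f\}\ \ge\ \frac{\phi}{1-\phi}f(1-f).
$$

If there are $t$ indices as in the statement, (5) gives

$$
0<V_j(x^*)\le a_jf(1-f)\Bigl(1-\frac{(t-1)\phi}{1-\phi}\Bigr),
$$

so $t<1/\phi$. □

The values $V_j(x^*)$ can be computed together. Let $\theta_i=1-x_i^*/u_i$ and

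$$
F(t)=\sum_{i\in N}a_iu_i(t-\theta_i)^+=t\sum_{i:\,\theta_i<t}a_iu_i-\sum_{i:\,\theta_i<t}a_iu_i\theta_i .
$$

Then (4) becomes

$$
V_j(x^*)=F(f_j)-a_ju_j(f_j-\theta_j)^+-f_j\bigl(b-a_j\lceil x_j^*\rceil\bigr). \tag{11}
$$

> **Algorithm 1** Simultaneous separation of GCS inequalities
>
> **Input:** The row, its bounds, a point $x^*\in M$ and a tolerance $\phi$.
>
> **Output:** Every $j\in I_\phi$ with a violated GCS inequality, together with its largest violation.
>
> 1. Set $J=I_\phi$. If $|J|>1/\phi$, retain only $\lfloor1/\phi\rfloor$ indices with the largest coefficients $a_j$.
> 2. Sort the values $f_j$, $j\in J$.
> 3. For each $i\in N$, find by binary search the first sorted value exceeding $\theta_i$. If it exists, add $a_iu_i$ and $a_iu_i\theta_i$ to two counters at that position.
> 4. Compute all $F(f_j)$ from the prefix sums of the counters.
> 5. Evaluate (11) and return the pairs $(j,V_j(x^*))$ with $V_j(x^*)>0$.

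**Proposition 7** *Algorithm 1 is correct and takes $\mathcal O(n\log(\kappa+1))$ operations. For any returned $j$, a most violated inequality on $x_j$ can be written out in $\mathcal O(n)$ further operations.*

*Proof* By Proposition 6, Step 1 discards no index with a violated inequality, however ties are broken. Correctness then follows from Proposition 1 and (11).

Step 1 takes $\mathcal O(n)$ operations by linear-time selection [16]. Since $|J|\le\kappa\le n$, Steps 2 and 3 take $\mathcal O(n\log(\kappa+1))$ operations. Steps 4 and 5 take $\mathcal O(\kappa)$. The set $T_j$ and the corresponding $\lambda$ are found in one pass over the row. □

In particular, for fixed $\phi>0$, the most violated cuts on all variables of $I_\phi$ can be written out in linear total time.

### 4.2 A matching lower bound

An algebraic computation tree models a deterministic algorithm that uses arithmetic operations, square roots and comparisons. We use the following theorem of Ben-Or [17]. If a tree of depth $d$ decides membership in a subset of $\mathbb R^\nu$ with $K$ connected components, then $d\ge c_1\log K-c_2\nu$, for absolute constants $c_1,c_2>0$.

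The closure of a fixed row is convex, so the theorem gives nothing when applied to it directly. We instead intersect a section of the closure with a sphere that meets it in many isolated points.

**Proposition 8** *Let $n\ge8$, $2\le p\le n$ and $0\le\phi\le1/8$. There is a fixed row with $n$ variables in $[0,1]$, exactly $p$ of them binary, and positive integer data at most $8n$, with the following property. Every algebraic computation tree that decides, for $x^*\in M$, whether a GCS inequality on some variable of $I_\phi$ is violated has depth $\Omega(n\log\kappa)$.*

*Proof* Put

$$
q=\min\bigl\{p,\ \lfloor n/4\rfloor,\ \lfloor(2\phi)^{-1/2}\rfloor\bigr\},\qquad m=\lfloor n/q\rfloor-1,\qquad b=8mq,\qquad \varepsilon=\frac1{2q^2},
$$

omitting the last entry of the minimum if $\phi=0$. Then $q\ge2$, $\log q=\Omega(\log\kappa)$, $mq\ge n/2$ and $\varepsilon\ge\phi$. Take the row

$$
2\sum_{i=1}^{mq}v_i+\sum_{j=1}^q\bigl(b-m(j+1)\bigr)y_j\le b,
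$$

and pad it to $n$ variables using coefficient $1$. The $y_j$ and any $p-q$ other variables are binary.

For $\xi\in[0,q]^{mq}$, let $x(\xi)$ be the point with $v_i=1-\varepsilon\xi_i$, $y_j=\varepsilon j$ and all padding variables zero. Its activity is at most $2mq+b/2=6mq$. Thus $x(\xi)\in M$ and $s\ge2$. By (5) and Proposition 1, no variable with coefficient at most $2$ yields a violated inequality.

Each $y_j$ lies in $[\varepsilon,1/4]$ and therefore belongs to $I_\phi$. Formula (4) for $y_j$ reads

$$
V=2\varepsilon\Bigl(g_\xi(j)-\frac{mj(j+1)}2\Bigr),\qquad\text{where }\ g_\xi(t)=\sum_{i=1}^{mq}(t-\xi_i)^+.
$$

Let $\eta$ be a vector containing each of $0,1,\dots,q-1$ exactly $m$ times. Then $g_\eta(j)=mj(j+1)/2$ for $j\in[q]$. So no inequality is violated at $x(\xi)$ if and only if

$$
g_\xi(j)\le g_\eta(j),\qquad j\in[q]. \tag{12}
$$

We next use a standard majorization argument. Both functions vanish at $0$, the function $g_\xi$ is convex, and $g_\eta$ is linear between consecutive integers. Hence (12) implies $g_\xi\le g_\eta$ on $[0,q]$. Suppose that also

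$$
\sum_i(q-\xi_i)^2=\sum_i(q-\eta_i)^2. \tag{13}
$$

This says that the two functions have the same integral over $[0,q]$, so they coincide there. The right derivative of $g_\xi$ at $t$ counts the entries of $\xi$ that are at most $t$. Thus $\xi$ is a rearrangement of $\eta$. Conversely, every rearrangement of $\eta$ satisfies (12) and (13).

Now take a separation tree of depth $d$. With $\mathcal O(n)$ additional operations, we can test $\xi\in[0,q]^{mq}$, test (13) and compute $x(\xi)$. We obtain a tree of depth $d+\mathcal O(n)$ that recognizes exactly the rearrangements of $\eta$. They form a finite set with at least $(q!)^m\ge q^{n/4}$ points. Ben-Or's theorem yields

$$
d\ge\frac{c_1}4\,n\log q-\mathcal O(n). \tag{14}
$$

Finally, decreasing any positive entry of $\eta$ by $1$ violates (12) for $j=q$. On input $x(\eta)$, the tree must therefore read all $m(q-1)\ge n/4$ corresponding coordinates. Each node reads at most two, so $d\ge n/8$. Together with (14), this gives $d=\Omega(n\log q)=\Omega(n\log\kappa)$. □

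*Remark 3* The tree may depend arbitrarily on the row. The bound therefore holds after any amount of preprocessing of $a$, $b$ and $u$.

### 4.3 The MINLP model

The model [1, problem (12)] minimizes the slack of (3) at $x^*$, for a fixed $j$, over all $S$ and $k$ satisfying (2). By Proposition 1, it can be solved in linear time when its value is negative. That assumption cannot be removed unless P = NP.

**Proposition 9** *It is NP-hard to compute the value of this model, or to approximate it within a factor $2^n$. This holds even if all variables are binary, $x^*\in M$ is half-integral, and the model is feasible with positive value.*

*Proof* We reduce from the NP-complete problem PARTITION [18]. Given positive integers $\gamma_1,\dots,\gamma_m$ with sum $2t$, it asks whether some subset has sum $t$. Let $n=m+3$ and $L=2^nt$, and consider

$$
\sum_{i=1}^m2\gamma_ix_i+2Lx_{m+1}+(2L+2t)x_{m+2}+2x_n\le2L+2t+1.
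$$

The point $x^*=(\frac12,\dots,\frac12,1,0,\frac12)$ satisfies the row with equality. Fix $j=n$, so that $k=0$. Condition (2) holds exactly when $\sum_{i\in S}a_i=2L+2t$, and then $\lambda=1$.

The set $S=\{m+2\}$ is always feasible and has slack $2L+2t-\frac12$. Since $L>t$, the other feasible sets are exactly those consisting of $m+1$ and a solution of the PARTITION instance. Each of them has slack $t-\frac12$. The ratio of these two values exceeds $2^n$, so the stated approximation would decide the instance. □

## 5 Conclusion and future work

We have determined the worst-case cost of two ways of using the GCS inequalities of a row with finite bounds. When the $p$ integer variables are binary, a smallest linear formulation of the closure has $\Theta(np)$ inequalities in the worst case. For $p\ge2$, separation takes $\Theta(n\log p)$ operations in the algebraic computation tree model, whatever the ranges of the integer variables. For a 0–1 knapsack row, the two costs are $\Theta(n^2)$ and $\Theta(n\log n)$.

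Some questions remain. The proof of Proposition 5 relies on coefficients of very different magnitudes, and we do not know whether the bound holds for polynomially bounded integer coefficients. For integer variables with large ranges, Propositions 2 and 5 leave a gap. Our results are also purely theoretical, and the effect of Algorithm 1 on the running time of a solver has yet to be measured.
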